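# Nonstochastic bandits: Regret summed over a countable decision set and the price of adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nonstochastic bandit problem with countably many arms, each arm $i$ has a prior weight $w^i$. Poland (2008) bounded the regret $\Delta^i$ to each arm, against an adaptive adversary, by $T^{\frac12+\varepsilon}$ times the complexity of the arm plus a polynomial in $1/w^i$. Bounds of this kind treat one arm at a time, and gain nothing when many arms of tiny weight are good. We give an algorithm which keeps every $w^i\Delta^i$ below $\tilde O(\sqrt T)$ and also controls the sum over all arms: with high probability, $\sum_i w^i(\Delta^i)^+=\tilde O(\sqrt{PT}+R\sqrt T)$. Here $P$ counts the times the adversary plans its future costs, and $R$ counts the times it revokes a plan early. The learner knows neither number. The weight of one good arm is thereby replaced by the total weight of all good arms. We show that both terms are necessary up to logarithmic factors. The bound extends to all partitions of time simultaneously.

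*Keywords:* Nonstochastic bandit; Countable decision set; Prior mass; Adaptive adversary

## 1. Introduction

In a bandit game, a learner repeatedly selects an arm, while an adversary assigns a cost in $[0,1]$ to every arm. The learner pays the cost of the selected arm and sees no other. Its regret $\Delta^i_I$ to arm $i$ on a time interval $I$ is its own cost on $I$ minus that of the arm. With $K$ arms, the attainable regret after $T$ rounds is $\sqrt{KT}$ up to a logarithmic factor [1].

With countably many arms, one fixes prior weights $w^i>0$ with $\sum_iw^i\le1$. Poland [16, Theorem 1] proved that for each $\varepsilon>0$ some algorithm achieves
$$\Delta^i_{1:T}=O\Big(T^{\frac12+\varepsilon}\log\tfrac1{w^i}+(w^i)^{-\frac1{2\varepsilon}}\Big)\tag{1}$$
with high probability against an adaptive adversary. The second term is exponential in the complexity $\log(1/w^i)$, and he asked for cases in which this can be avoided. By Lattimore's lower bound [11], polynomial dependence on $1/w^i$ cannot be removed from worst-case bounds for single arms. We therefore look at all arms together.

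### 1.1. Results of this work

We describe an adversary by its *plans*. A plan is a secret list of cost vectors for as many coming rounds as the adversary likes. A new plan, which may depend on all past play, is issued when the old one runs out. The adversary may also *revoke* a plan early. Let $P$ be the number of plans and $R$ the number of revocations up to time $T$. Every adaptive adversary can be described in this way, and an oblivious one has $P=1$ and $R=0$. Write $x^+=\max\{x,0\}$.

**Theorem 1.** *For every prior there is an algorithm such that, for every adaptive adversary and every $T\ge2$, with probability at least $1-T^{-2}$,*
$$\sup_i\,w^i\Delta^i_{1:T}=O\big(\sqrt T\log^3T\big),\tag{2}$$
$$\sum_{i}w^i(\Delta^i_{1:T})^+=O\big((\sqrt{PT}+R\sqrt T)\log^9T\big).\tag{3}$$
*On the same event, every partition $\mathcal I$ of $\{1,\dots,T\}$ into intervals satisfies*
$$\sum_{I\in\mathcal I}\sum_{i}w^i(\Delta^i_I)^+=O\Big(\Big(\sum_{I\in\mathcal I}\sqrt{|I|}+\sqrt{PT}+R\sqrt T\Big)\log^9T\Big).\tag{4}$$
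*The constants are absolute. The algorithm is given nothing but the prior.*

Inequality (2) removes the $\varepsilon$ from (1). The main contribution is that (3) holds as well. For a nonempty set $G$ of arms, let $w(G)$ be its total weight, and let $\Delta^G=\sum_{i\in G}w^i\Delta^i/w(G)$ be the regret to its average member. Then (3) bounds $w(G)\Delta^G_{1:T}$ for all $G$ at once, including sets chosen in hindsight. A different tuning gives bounds in the form (1).

**Corollary 2.** *Let $0<\varepsilon<\frac12$ and $\gamma>\frac12+\frac1{4\varepsilon}$. There is an algorithm such that, with probability at least $1-T^{-2}$, all arms $i$ and all nonempty sets $G$ satisfy*
$$\Delta^i_{1:T}=O\big(T^{\frac12+\varepsilon}+(w^i)^{-\gamma}\big),\qquad \Delta^G_{1:T}=O\big((\sqrt P+R)(T^{\frac12+\varepsilon}+w(G)^{-\gamma})\big),$$
*with constants depending only on $\varepsilon$ and $\gamma$.*

Since $\frac12+\frac1{4\varepsilon}<\frac1{2\varepsilon}$, the first bound improves both terms of (1). Our last result shows that each term of (3) and (4) is needed.

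**Theorem 3.** *Let $w^i$ be proportional to $1/(i\log^2(i+1))$, let $T\ge2$, and fix any learner.*

(i) *For every partition $\mathcal I$, some oblivious adversary makes the expected left side of (4) at least $\Omega(\sum_{I}\sqrt{|I|})$.*

(ii) *For $1\le P\le T$, some adversary with at most $P$ plans and no revocation makes the expected left side of (3) at least $\Omega(\sqrt{PT}/\log^2T)$.*

(iii) *Suppose that $\mathbf E\Delta^1_{1:T}\le D\le T$ against all adaptive adversaries, and let $1\le R\le D/2$. Some adversary with at most $R$ revocations and $R+1$ plans makes the expected left side of (3) at least $\Omega(RT/(D\log^2T))$.*

A learner satisfying (2) has $D=\tilde O(\sqrt T)$, where the tilde hides powers of $\log T$. Part (iii) then matches $R\sqrt T$ until this term reaches the trivial bound $T$.

### 1.2. Motivation

Large classes of arms tend to be redundant. In the universal class of [16], the arms are programs, and many programs perform about equally well. A learner should only have to find one of them.

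Take the prior of Theorem 3, and suppose that an unknown one percent of the arms between $n$ and $2n$ are good. For these arms, (1) and (2) say nothing while $T\le n$. Their total weight, however, has order $1/\log^2n$. Against an oblivious adversary, (3) therefore gives regret $\tilde O(\sqrt T\log^2n)$ to their average, which is *quadratic* in their complexity. This is a case of the kind asked for in [16]. Theorems 1 and 3 determine how much adaptivity it survives.

### 1.3. Related work

Countable sets of arms were also studied by Kleinberg [9], and countably many experts over finitely many actions by Meng, Sarkar and Dahleh [13]. Lattimore [11] characterized the attainable arm-dependent bounds for stochastic bandits, and gave an adversarial upper bound for one favoured arm. The shape of (2) is the one his work suggests.

Bounds in terms of the mass of good decisions are known under full information [3]. For stochastic bandits they are obtained by sampling arms at random [19,21,8], an idea we use in Section 3. A single sample is not enough in our game, because the adversary can spoil the arms it has seen played.

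We will have to renew the sample and compete with a changing arm. With bandit feedback, regret $\tilde O(\sqrt{|I|})$ on every interval $I$ is impossible [4]. Sums of the form $\sum_I\sqrt{|I|}$ appear in [15] for full information and in [18] for stochastic costs. Following [17], Zhang [20] recently obtained expected regret $\tilde O(\sqrt{SKT})$ against sequences with an unknown number $S$ of segments, for $K$ equally weighted arms and an oblivious adversary. Marinov and Zimmert [12] had excluded this for adaptive adversaries. Theorem 12 below shows that the same order holds, with high probability, against every adaptive adversary with $P\le S$ and $R\le\sqrt S$.

Our algorithm follows the architecture of [20]. A main learner updates in rounds of its own, randomized subroutines on dyadic intervals try to beat it, and their gains pay for a higher learning rate. Random tests at many scales occur earlier in [2]. We also use implicit exploration [10,14], the product update with several rates [5], and a form of fixed share [7]. We add two ingredients. The main learner is never restarted, which preserves its knowledge of light arms. The rate of testing is self-exciting, as in a Hawkes process [6], and we analyse it against an adversary who replans. The proof of Theorem 3(iii) adapts the idea from [12] of removing a good arm once it is found.

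### 1.4. Adaptive and oblivious adversaries

The numbers $P$ and $R$ measure two different abilities. An adversary who reacts $k$ times, but always commits to the date of its next reaction, costs a factor $\sqrt k$. One who may react at the moment the learner discovers something costs a factor $k$.

For example, an adversary who sees the learner's actions with a delay of $d$ rounds has $P=\lceil T/d\rceil$ and $R=0$. For $d\le T$, the bound (3) is then $\tilde O(T/\sqrt d)$. If an adversary has several descriptions by plans, our bounds hold for each of them.

### 1.5. Discussion

The constants and logarithmic factors are large, and we do not claim that they are sharp. Tightness is proved for one natural prior, and priors with lighter tails may allow smaller bounds. Unlike the algorithm of [16], ours uses the doubling trick and is not based on a perturbed leader. As in (1), regret refers to the costs actually assigned. We do not treat the hypothetical regret of [16, Section 3].

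## 2. Bandits with finitely many weighted arms

This section constructs a learner for a finite set of arms and a known horizon. Section 3 applies it to arms sampled from the prior.

### 2.1. Notation

The cost of arm $i$ in round $t$ is $c^i_t$, and the learner's cost is $c^A_t$. An interval as a subscript denotes a sum over its rounds, so $\Delta^i_I=c^A_I-c^i_I$.

For a partition $\mathcal I$ into intervals, put $\ell(\mathcal I)=\sum_{I\in\mathcal I}\sqrt{|I|}$. The common refinement of two partitions satisfies
$$\ell(\mathcal I\vee\mathcal I')\le\ell(\mathcal I)+\ell(\mathcal I'),\tag{5}$$
since each piece can be charged to an original interval with the same right endpoint.

A *block* with origin $e$ is an interval $[e+j2^k,e+(j+1)2^k)$ with integers $j,k\ge0$. The maximal blocks inside an interval $I$ partition it, and at most two of them have any given length. A partition of $I$ with at most $r$ blocks of each length has $\ell\le3.5\,r\sqrt{|I|}$.

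### 2.2. The game

> For $t=1,2,\dots$
>
> 1. If no plan covers round $t$, the adversary issues a plan, that is, a finite or infinite list of cost vectors for rounds $t,t+1,\dots$. Otherwise it may revoke the current plan and issue a new one.
> 2. The plan in force determines $c_t$, with entries in $[0,1]$.
> 3. The learner selects an arm, and pays and observes its cost.

The adversary's moves are functions of the arms selected earlier. Randomized adversaries are covered by conditioning on their random numbers. The learner is not told when plans change.

Throughout this section, the horizon $N\ge2^{10}$ is a power of two and there are at most $N^4$ arms. We are given numbers $v^i>0$ and $1\le b\le N^3$ with
$$v^i\le1/b,\qquad\sum_iv^i\le b.\tag{6}$$
Put $L=20\log_2N$, so that $200\le L\le N/5$ and $\mathrm e^L\ge N^{28}$.

### 2.3. The algorithm LS

The algorithm *leader and scouts* uses the *speeds* $\sigma\in\{1,\frac12,\dots,\frac1N\}$. The leader owns an account $W^{i,\sigma}$ for every arm and speed. There is one scout for every speed, and it owns an account $Z^{i,\sigma}$ for every arm. Scouts bet that some arm will beat the leader. A scout who has won enough pays out, and the payouts of round $t$ determine the *income* $x_t$.

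Time is divided into epochs. If the current epoch began in round $e$, then round $t$ has *age* $u_t=t-e+1$, and blocks have origin $e$. Scouts are hired for a block $Q$ at the rate
$$\beta_Q=\frac1{L\sqrt{\max Q-e+1}}+\frac1{16L^4}\sum_{e\le r<\min Q}\frac{x_r}{\max Q-r}.\tag{7}$$

> **Algorithm LS.** Set all $W^{i,\sigma}=1$ and all $Z^{i,\sigma}=N^{-7}$, and open an epoch. For $t=1,\dots,N$:
>
> 1. For each block $Q$ starting at $t$ with $|Q|\le N$, and each $\sigma\le|Q|^{-1/2}$, draw $U_{Q,\sigma}$ uniformly from $[0,1]$. Hire scout $\sigma$ for $Q$ if $U_{Q,\sigma}\le\beta_Q/\sigma$. A scout is *on duty* if it was hired in this epoch for a block containing $t$.
> 2. Let $q$ be the distribution with $q^i\propto\sum_{\sigma\le u_t^{-1/2}}\sigma v^iW^{i,\sigma}$. Let $z^{i,\sigma}=\sigma v^iZ^{i,\sigma}$ if $\sigma$ is on duty, and $z^{i,\sigma}=0$ otherwise.
> 3. With probability $\frac12$, declare a *leader round* and play an arm drawn from $q$. With probability $z^{i,\sigma}$, play arm $i$ for scout $\sigma$. With the remaining probability, play an arm drawn from $q$.
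> 4. Compute
> $$\hat c^i=\frac{c^i_t\,\mathbb 1\{\text{leader round, }i\text{ played}\}}{q^i/2+v^iu_t^{-1/2}},\qquad \bar c=\sum_iq^i\hat c^i.$$
> For $\sigma\le u_t^{-1/2}$, multiply $W^{i,\sigma}$ by $1+\sigma v^i(\bar c-\hat c^i)$. Then add $1$ to every $W^{i,\sigma}$.
> 5. Compute
> $$\hat c^{i,\sigma}=\frac{c^i_t\,\mathbb 1\{i\text{ played for }\sigma\}}{z^{i,\sigma}+\sigma v^i},\qquad \hat m=2c^A_t\,\mathbb 1\{\text{leader round}\}.$$
> For $\sigma$ on duty, multiply $Z^{i,\sigma}$ by $1+\sigma v^i(\hat m-\hat c^{i,\sigma})$.
> 6. A scout on duty *pays out* if $\sum_iZ^{i,\sigma}>b/(4L\sigma)$. Let $x_t$ be the sum of $1/\sigma$ over these scouts. If $x_e+\dots+x_t\ge48L^2\sqrt{u_t}$, *close* the epoch. The next one then begins at $t+1$.
> 7. Empty the accounts of each scout that paid out or is off duty, and of all scouts if the epoch was closed. Then add $N^{-7}$ to every $Z^{i,\sigma}$.

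**Proposition 4.** *The algorithm is well defined. Between rounds, $1\le W^{i,\sigma}\le N^7$ and $\sum_iZ^{i,\sigma}\le b/(2L\sigma)$.*

**Proof.** All factors are positive, since the denominators of the estimates exceed $\sigma v^i$. By the choice of $q$ and $\bar c$, the multiplications in step 4 preserve the sum of the leader's accounts. This gives the first bound. The second follows from steps 6 and 7. With (6) it implies $\sum_{i,\sigma}z^{i,\sigma}\le\frac12$, as step 3 requires. □

### 2.4. Analysis

Each round has its own independent random numbers. These are a hiring variable for every block length and speed, the *leader's numbers* (a fair coin, and a number for drawing from $q$ in a leader round), and a number for the other cases of step 3. Let $\mathcal A_t$ be generated by all numbers up to round $t$. Let $\mathbf E_t$ denote expectation given $\mathcal A_{t-1}$ and the hiring variables of round $t$.

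Within an epoch, the leader's accounts evolve as a function of the costs and the leader's numbers alone. Put
$$m_t=\sum_iq^i_tc^i_t,\qquad g(I)=\max_i\ \max_{I'\subseteq I}\ v^i(m_{I'}-c^i_{I'})^+,$$
where $I'$ ranges over subintervals. Thus $g$ measures the leader's weighted regret. It is subadditive when an interval is split.

The proof has two parts. Lemmas 6 and 7 show that a closed epoch pays for the high speeds the leader used in it. Lemmas 8 and 9 show that an epoch cannot stay open while the leader accumulates large regret.

A statement holds *typically* if it fails with probability at most $N^8\mathrm e^{-L}$. We use two standard tools, in which each inequality fails with probability at most $\mathrm e^{-L}$. By the Azuma–Hoeffding inequality, a sum of $n$ adapted variables, each in a predictable interval of length $r$, exceeds the sum of its conditional means by at most $r\sqrt{Ln/2}$. Adapted variables $X_j\in[0,1]$ with conditional means $p_j$ satisfy
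$$\sum X_j\le2\sum p_j+L,\qquad\sum p_j\le2\sum X_j+2L,\tag{8}$$
because $\exp\sum(X_j-2p_j)$ and $\exp\sum(p_j/2-X_j)$ are supermartingales.

**Lemma 5.** *Typically, the following holds for every account $(i,\sigma)$ and every interval $I$ with $\sigma\le|I|^{-1/2}$. Let $f_t=\bar c_t$ for a leader's account and $f_t=\hat m_t$ for a scout's. If the account is multiplied in every round of $I$, then the product of the factors is at least*
$$\exp\Big(\sigma v^i\sum_{t\in I}(\mathbf E_tf_t-c^i_t)-3L\Big).$$

**Proof.** Put $\eta=\sigma v^i$. In both cases $f_t\in[0,2]$. The estimate $\hat c$ equals $c^i_t/(p+\gamma)$ with some conditional probability $p>0$ and is zero otherwise, where $\gamma\ge\eta$. Hence
$$\mathbf E_t\frac1{1-\eta\hat c}=1+\frac{p\,\eta c^i_t}{p+\gamma-\eta c^i_t}\le \mathrm e^{\eta c^i_t}.$$
Markov's inequality gives $\sum\log(1-\eta\hat c)\ge-\eta\sum c^i_t-L$ with probability at least $1-\mathrm e^{-L}$. Here the sums run over the rounds of $I$ in which the account is multiplied. Moreover,
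$$1+\eta(f_t-\hat c)\ge(1+\eta f_t)(1-\eta\hat c),\qquad\log(1+\eta f_t)\ge\eta f_t-2\eta^2.$$
Azuma's inequality gives $f_I\ge\sum_{t\in I}\mathbf E_tf_t-\sqrt{2L|I|}$. Since $\eta^2|I|\le1$, the errors total at most $L+2+\sqrt{2L}\le3L$. A union bound over at most $2N^5$ accounts and $N^2$ intervals finishes the proof. □

**Lemma 6.** *On the event of Lemma 5, the following hold.*

(i) *If $|I|$ and all ages in $I$ are at most $u\le N$, then every arm satisfies*
$$v^i(m_I-c^i_I)\le8L\sqrt u+2bv^i\sum_{t\in I}u_t^{-1/2}.$$
*In particular, $g(I)\le9L\sqrt N$ if $I$ lies within one epoch.*

(ii) *Suppose that scout $\sigma$ is hired for a block $J$ lying within its epoch, and that $\sigma v^i(m_J-c^i_J)\ge4L$ for some $i$. Then $x_J\ge1/\sigma$.*

**Proof.** (i) By (6), $\mathbf E_t\bar c_t\ge m_t-2bu_t^{-1/2}$. Take the speed $\sigma\in(\frac12u^{-1/2},u^{-1/2}]$. The account $W^{i,\sigma}$ is multiplied throughout $I$, and by Proposition 4 the product of its factors is at most $\mathrm e^L$. Now apply Lemma 5. Within one epoch, $\sum u_t^{-1/2}\le2\sqrt N$.

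(ii) We have $\mathbf E_t\hat m_t=m_t$. Unless the scout pays out earlier in $J$, Lemma 5 gives $Z^{i,\sigma}\ge N^{-7}\mathrm e^L>b/\sigma$ in the last round of $J$. So it pays out then. □

We next compare the learner with the leader. Let $s_t$ be the sum of the speeds on duty in round $t$. An *initial part* of an epoch may be the whole epoch.

**Lemma 7.** *Typically, every initial part $E$ of an epoch satisfies the following.*

(i) $s_E\le5L\sqrt{|E|}+\min\{x_E/(8L),\,6L\sqrt{|E|}\}$.

(ii) *If $E$ is a closed epoch, then $c^A_E\le m_E-4b\sqrt{|E|}$.*

(iii) *For every partition $\mathcal I$ of $E$,*
$$\sum_{I\in\mathcal I}(c^A_I-m_I)^+\le b\sum_{I\in\mathcal I}g(I)+O\big(bL\,\ell(\mathcal I)\big).$$

**Proof.** (i) Fix an interval $E$ with first round $e$, and count only hirings made in an epoch that began at $e$. Hiring $\sigma$ for $Q$ contributes at most $\sigma|Q\cap E|\le\sqrt{|E|}$ to $s_E$. The conditional mean of this contribution is at most $\beta_Q|Q\cap E|$. For every $t\in Q\cap E$,
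$$\beta_Q\le\frac1{L\sqrt{u_t}}+\frac1{16L^4}\sum_{e\le r<t}\frac{x_r}{t-r}.$$
Each round belongs to at most $L^2$ pairs $(Q,\sigma)$, and the harmonic sum up to $N$ is at most $L$. So the conditional means total at most $2L\sqrt{|E|}+x'/(16L)$, where $x'$ is the income of $E$ without its last round. Apply (8) to the contributions divided by $\sqrt{|E|}$, and note that $x'\le\min\{x_E,48L^2\sqrt{|E|}\}$.

(ii) Let $y_t=\sum_{i,\sigma}z^{i,\sigma}(\hat m-\hat c^{i,\sigma})\in[-1,1]$ be the scouts' profit in step 5. We have
$$\mathbf E_t\big[z^{i,\sigma}\hat c^{i,\sigma}\big]\ge z^{i,\sigma}c^i_t-\sigma v^i\tag{9}$$
and $\mathbf E_tc^A_t=m_t-\sum_{i,\sigma} z^{i,\sigma}(m_t-c^i_t)$. Therefore $\mathbf E_t[c^A_t+y_t]\le m_t+bs_t$.

Let $H_t$ be the sum of all scouts' accounts before round $t$. Steps 5 to 7 give
$$H_{t+1}\le H_t+y_t-\frac{bx_t}{4L}+N^{-2}.$$
Write $\delta(I)=H_{\max I+1}-H_{\min I}$. By Azuma's inequality, all intervals satisfy
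$$c^A_I-m_I\le-\delta(I)-\frac{bx_I}{4L}+bs_I+3\sqrt{L|I|}.\tag{10}$$
At the start of an epoch $H\le N^{-2}$, so $\delta(E)\ge-1$. A closed epoch has $x_E\ge48L^2\sqrt{|E|}$. With (i), the right side of (10) is then at most $1-bL\sqrt{|E|}+3\sqrt{L|E|}\le-4b\sqrt{|E|}$.

(iii) We first show that $H$ cannot rise much on an interval $I$ unless $g(I)$ is large. Put $D^i_{\min I}=0$ and $D^i_{t+1}=(D^i_t+m_t-c^i_t)^+$, and define
$$\Phi_t=\sum_{i,\sigma}Z^{i,\sigma}_t\exp(-\sigma v^iD^i_t).$$
Since scouts off duty are emptied,
$$\Phi_{t+1}\le N^{-2}+\sum_{\sigma\text{ on duty}}\sum_i\big(Z^{i,\sigma}_t+z^{i,\sigma}(\hat m-\hat c^{i,\sigma})\big)\exp(-\sigma v^iD^i_{t+1}).$$
The numbers $D^i_{t+1}$ are determined before step 3, so the double sum lies in a predictable interval of length $2$. By (9) and $1+r\le \mathrm e^r$, its conditional mean is at most $\Phi_t+bs_t$. Azuma's inequality yields
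$$\Phi_{\max I+1}\le H_{\min I}+bs_I+2\sqrt{L|I|}.$$
Also $v^iD^i_t\le g(I)$, so Proposition 4 gives $H_t-\Phi_t\le g(I)\sum_{i,\sigma}\sigma Z^{i,\sigma}_t\le bg(I)$. Hence
$$\delta(I)\le bg(I)+bs_I+2\sqrt{L|I|}.$$
Finally, $\sum_{I\in\mathcal I}\delta(I)\ge-1$ implies $\sum(-\delta(I))^+\le1+\sum\delta(I)^+$. Insert this into (10), and use $s_E\le11L\sqrt{|E|}\le11L\,\ell(\mathcal I)$.

In total, we excluded three events for each interval. □

The next lemma explains the rule (7). One successful scout raises the hiring rate enough to start a chain of successes at growing distances.

Fix an origin $e$ and a block $F\subseteq[e,N]$. Fix a family of disjoint blocks $J\subseteq F$, called *targets*, with values $\mu_J>0$ and independent uniform variables $U_J$. A block is *occupied* if it contains a target. For an interval $K$, put
$$\mu(K)=\sum_{\text{targets }J\subseteq K}\mu_J,\qquad\pi(K)=\sum_{\text{occupied }Q\subseteq K}\sqrt{|Q|}.$$
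Note that $\pi$ is superadditive over disjoint intervals. Call a nonnegative sequence $(x_t)$ *consistent* if $U_J\le\beta_J\mu_J$ implies $x_J\ge\mu_J$ for every target, where $\beta_J$ is computed from the sequence by (7).

**Lemma 8.** *There is a function $\Xi\ge0$ of the $U_J$ with*
$$\mathbf P[\Xi>r]\le\exp\Big(-\frac r{L\sqrt{\max F-e+1}}\Big)\quad\text{for all }r\ge0,$$
*such that, with probability at least $1-2N\mathrm e^{-L}$, every consistent sequence satisfies*
$$x_F\ge\mu(F)-33L^4\pi(F)-\Xi.$$

**Proof.** We may assume that $F$ is occupied. Put $C=33L^3$, and let $Q\subseteq F$ be an occupied block of length $2^k$.

For a target $J\subseteq Q$, the part of $Q$ to the right of $J$ splits into maximal blocks $Q_1,\dots,Q_p$, listed from left to right. Every later target in $Q$ lies in one of them. Put $K_j=J\cup Q_1\cup\dots\cup Q_{j-1}$. For $j\le p$, the interval $K_j$ lies in the left sibling of $Q_j$. Call $J$ *viable* in $Q$ if
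$$\mu(K_j)-kC\pi(K_j)\ge32L^3\sqrt{|Q_j|}\quad\text{for every occupied }Q_j.\tag{11}$$

Scan $Q$ from the left, always taking the first target not yet removed. If it is viable, call it a *candidate* and remove it. Otherwise choose a $j$ violating (11), and remove the whole interval $K_j$. The removed intervals are disjoint. The violating blocks $Q_j$ are occupied, and they are distinct because each starts right after its own $K_j$. The scan does not depend on the $U_J$.

For $\beta>0$, let $\Xi(Q,\beta)$ be the total value of the candidates before the first one with $U_J\le\beta\mu_J$. If there is no such candidate, count them all. If $\Xi(Q,\beta)>r$, then this inequality fails throughout the shortest initial list of candidates whose total value exceeds $r$. Hence $\mathbf P[\Xi(Q,\beta)>r]\le \mathrm e^{-\beta r}$. So, with probability at least $1-2N\mathrm e^{-L}$, all occupied $Q\subseteq F$ satisfy
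$$\Xi\big(Q,1/(L\sqrt{|Q|})\big)\le L^2\sqrt{|Q|}.\tag{12}$$

Assume (12) and take a consistent sequence. We prove by induction on $k$ that, if $\beta_J\ge\beta$ for all targets in $Q$, then
$$x_Q\ge\mu(Q)-(kC+32L^3)\pi(Q)-\Xi(Q,\beta).\tag{13}$$
For $\beta=1/(L\sqrt{|Q|})$, (12) and (13) give
$$x_Q\ge\mu(Q)-(k+1)C\pi(Q).\tag{14}$$

Let $J$ be the first candidate with $U_J\le\beta\mu_J$, if there is one. We claim that
$$x_{K_j}\ge\mu(K_j)-kC\pi(K_j)\quad\text{for }j=1,\dots,p+1.$$
For $j=1$ this follows from consistency, and for $k=0$ there is no other $j$. Suppose it holds for some $j\le p$. If $Q_j$ is unoccupied, it clearly holds for $j+1$. Otherwise (11) gives $x_{K_j}\ge32L^3\sqrt{|Q_j|}$. By (7), every target $J'\subseteq Q_j$ then has
$$\beta_{J'}\ge\frac{32L^3\sqrt{|Q_j|}}{16L^4\cdot2|Q_j|}=\frac1{L\sqrt{|Q_j|}}.$$
So (14) applies to the shorter block $Q_j$ and gives $x_{Q_j}\ge\mu(Q_j)-kC\pi(Q_j)$. This proves the claim.

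It remains to count the targets before $J$, or all targets if $J$ does not exist. The candidates among them have total value $\Xi(Q,\beta)$. The others lie in removed intervals violating (11), which are disjoint from each other and from $K_{p+1}$. Add these violated inequalities to the claim for $j=p+1$. The terms with $\pi$ total at most $kC\pi(Q)$, and the square root terms at most $32L^3\pi(Q)$. This proves (13).

The lemma is (13) for $Q=F$ and $\beta=1/(L\sqrt{\max F-e+1})$. □

Lemma 8 needs targets that are fixed in advance, so we can use it only within one plan. The following lemma combines the plans. Let $P_E$ be the number of plans in force during $E$, and let $R_E$ be the number of revocations in $E$.

**Lemma 9.** *Apart from the failure of Lemma 5, it holds typically that every partition $\mathcal I$ of every initial part $E$ of an epoch satisfies*
$$\sum_{I\in\mathcal I}g(I)=O\Big(L^6\big(\ell(\mathcal I)+\sqrt{P_E|E|}+R_E\sqrt{|E|}\big)\Big).$$

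**Proof.** *Step 1: one block.* Fix an origin $e$. Call a block $F\subseteq[e,N]$ *covered* if its first round belongs to an epoch that began at $e$, and the plan then in force extends to $\max F$. This is decided by $\mathcal A_{\min F-1}$.

For a covered block, run a virtual copy of the leader through $F$. The copy starts from the actual accounts, uses the planned costs and the actual leader's numbers, and never resets the age. Compute $m$ and $g$ for this copy, and define the *excess*
$$Y_F=\max_{\mathcal J}\Big(\frac1{8L}\sum_{I\in\mathcal J}g(I)-200L^5\ell(\mathcal J)\Big)^+,\tag{15}$$
where $\mathcal J$ ranges over the partitions of $F$.

Take a maximizing $\mathcal J$, breaking all ties by a fixed rule. For each $I\in\mathcal J$, choose $i$ and $I'$ attaining $g(I)$, and split $I'$ into maximal blocks. Such a block $J$ becomes a target if $\gamma_J=v^i(m_J-c^i_J)$ is at least $8L\sqrt{|J|}$. Its value $\mu_J$ is the power of two in $(\gamma_J/(8L),\gamma_J/(4L)]$. Then $1/\mu_J$ is a speed not exceeding $|J|^{-1/2}$, and we set $U_J=U_{J,1/\mu_J}$. We have
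$$\mu(F)\ge\frac1{8L}\sum_{I\in\mathcal J}g(I)-7\ell(\mathcal J),\qquad\pi(F)\le6L\,\ell(\mathcal J).\tag{16}$$

The first inequality accounts for the blocks that did not become targets. For the second, fix a block length. An occupied block inside one $I$ is a target or contains an endpoint of $I'$, so each $I$ contains at most four. Every other block satisfies $\sqrt{|Q|}\le\sum_I\sqrt{|Q\cap I|}$, and each $I$ meets at most two of those. Summing over the lengths gives (16).

Given $\mathcal A_{\min F-1}$ and the leader's numbers in $F$, the excess and the targets are fixed, and the $U_J$ are independent and uniform. So Lemma 8 applies and provides a variable $\Xi_F$.

Call a covered block *intact* if it lies within the epoch and no revocation occurs in it after its first round. On an intact block the copy agrees with the actual leader, and by Lemma 6(ii) the actual income is consistent. Outside events of total probability $O(N^3)\mathrm e^{-L}$, Lemma 8 and (16) therefore give
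$$Y_F\le x_F+\Xi_F,\qquad\Xi_F\le L^2\sqrt{\max F-e+1}\tag{17}$$
for all origins and all intact blocks.

*Step 2: many plans.* Adding (17) over the plans would cost $P_E\sqrt{|E|}$. We improve this by counting how often $\Xi_F$ is small.

Call a covered block a *cell* if it is a maximal block in the intersection of $[e,N]$ with the intended time span of its plan. Fix a block length and integers $u,p\le N$. Put $M=L\sqrt u$ and $\theta=\sqrt{u/p}$. Consider the cells of this length in $[e,e+u)$ with $Y_F\ge\theta$, and call such a cell *lucky* if $\Xi_F\le Y_F/2$. Under the conditioning of Step 1, this has probability at least
$$1-\mathrm e^{-Y_F/(2M)}\ge\tfrac13\min\{1,Y_F/M\}.$$
Blocks of equal length are disjoint, and whether $F$ is lucky is decided by $\mathcal A_{\max F}$. So we can apply (8) along these blocks, revealing the leader's numbers of each block first. If $V$ is the number of lucky cells, we obtain
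$$\sum_{F:\,Y_F\ge\theta}\min\{Y_F,M\}\le6M(V+L).\tag{18}$$
This holds for all $e,u,p$ and all lengths, except with probability $N^4\mathrm e^{-L}$.

Now let $E=[e,e+u)$ be an initial part of an epoch, and take $p=P_E$. Dropping the last round changes $\sum g(I)$ by at most $1$. We may therefore assume that the epoch is not closed in $E$, so that $x_E\le48L^2\sqrt u$.

There are at most $2p$ cells of a given length in $E$, and at most $R_E$ of them are not intact. By (17), an intact lucky cell has income at least $\theta/2$. Hence
$$V\le R_E+96L^2\sqrt p.$$
Also by (17), intact cells satisfy $Y_F\le x_F+L\min\{Y_F,M\}$. So the intact cells of one length have total excess at most
$$x_E+2Lp\theta+6LM(V+L)=O\big(L^4(\sqrt{pu}+R_E\sqrt u)\big).\tag{19}$$

*Step 3: covering $E$.* The stretch of $E$ governed by one plan consists of intact cells, possibly followed by a proper initial part of one more cell. Such a remainder occurs only before a revocation or at the end of $E$. It splits into at most $L$ intact blocks of distinct lengths. By (17), the blocks from all remainders have total excess at most $x_E+(R_E+1)L^3\sqrt u$.

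We have partitioned $E$ into intact blocks. Call this partition $\mathcal F$. Summing (19) over the lengths gives
$$\sum_{F\in\mathcal F}Y_F=O\big(L^5(\sqrt{pu}+R_E\sqrt u)\big).$$
Each stretch has at most three blocks of any length, so $\ell(\mathcal F)\le11\sqrt{pu}$ by the Cauchy–Schwarz inequality. By subadditivity of $g$ and (15),
$$\sum_{I\in\mathcal I}g(I)\le8L\Big(\sum_{F\in\mathcal F}Y_F+200L^5\ell(\mathcal I\vee\mathcal F)\Big).$$
Now (5) completes the proof. □

**Theorem 10.** *Against every adaptive adversary, with probability at least $1-N^{-15}$, algorithm LS satisfies, for all $T\le N$ and all partitions $\mathcal I$ of $\{1,\dots,T\}$,*
$$\sum_{I\in\mathcal I}\max_iv^i(\Delta^i_I)^+=O\Big(\min\Big\{L|\mathcal I|\sqrt N,\ L^6\big(\ell(\mathcal I)+\sqrt{PN}+R\sqrt N\big)\Big\}\Big).$$

**Proof.** The preceding lemmas fail with total probability at most $3N^8\mathrm e^{-L}\le N^{-15}$. Truncate the epochs at $T$. Call an epoch *inner* if it is closed by time $T$ and contained in one interval of $\mathcal I$.

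The inner epochs in $I\in\mathcal I$ form an interval $I^\circ$, possibly empty, in which all ages are at most $|I|$. Lemmas 6(i) and 7(ii) give
$$v^i\Delta^i_{I^\circ}\le8L\sqrt{|I|}+v^i\sum_{E\subseteq I^\circ}\big(4b\sqrt{|E|}+c^A_E-m_E\big)\le8L\sqrt{|I|}.$$

For every other epoch $E$, let $\mathcal I_E$ be the partition induced on it by $\mathcal I$. Each $I$ meets at most two such epochs, so
$$\sum_E\ell(\mathcal I_E)\le2\ell(\mathcal I),\qquad\sum_E|\mathcal I_E|\le2|\mathcal I|.$$
On a piece $I'\in\mathcal I_E$ we have $v^i(\Delta^i_{I'})^+\le g(I')+(c^A_{I'}-m_{I'})^+/b$. By Lemma 7(iii), the left side of the theorem is therefore at most
$$2\sum_E\sum_{I'\in\mathcal I_E}g(I')+O\big(L\,\ell(\mathcal I)\big).$$
The first bound follows from $g(I')\le9L\sqrt N$. For the second, apply Lemma 9 to each $E$. We have $\sum_ER_E\le R$ and $\sum_E(P_E-1)\le P$, and hence
$$\sum_E\sqrt{P_E|E|}\le\sum_E\sqrt{|E|}+\sum_E\sqrt{(P_E-1)|E|}\le2\ell(\mathcal I)+\sqrt{PN}.\qquad\square$$

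## 3. Bandits with countably many arms

We prove Theorem 1 with a parameter $a\ge1$, which trades heavy arms against light ones. Define
$$\|\Delta_I\|_a=\sup\Big\{\sum_i\phi^i\Delta^i_I:\ 0\le\phi^i\le aw^i,\ \sum_i\phi^i\le\frac1a\Big\}.$$
This is subadditive when $I$ is split, and $\|\Delta_I\|_1=\sum_iw^i(\Delta^i_I)^+$. Increasing a weight only strengthens our claims, so we assume $\sum_iw^i=1$.

**The algorithm.** Play arm 1 before round $2^{10}$. Afterwards, start afresh in each *phase* $[N,2N)$, for $N=2^{10},2^{11},\dots$. If $a>\sqrt N$, play arm 1 throughout the phase. Otherwise run LS with $b=aL^2$ on the following *slots*. Playing a slot means playing the arm it currently holds. Write $\lambda=\log_2N$ and $\rho_j=2^{-j}/a^2$.

- Every arm with $w^i\ge1/(aN)$ has a permanent slot, with $v=\min\{aw^i,1/a\}/L^2$.
- For $0\le k\le\lambda$ and $1\le j\le\lambda$, there are $\lceil L/\rho_j\rceil$ slots of type $(k,j)$, with $v=a\rho_j/L^2$. At the start of every block of length $2^k$ with origin $N$, each of them is refilled with an independent draw from the prior.

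There are at most $aN+4L^2N^2\le N^4$ slots. Each $v$ is at most $1/b$, and their sum is at most $a/L^2+2aL\le b\le N^3$. So the assumptions of Section 2.2 hold.

**Lemma 11.** *In each phase, with probability at least $1-N^{-10}$, all arms $i$, all intervals $I$ of the phase, and all partitions $\mathcal I$ of an initial part of the phase satisfy*
$$\Delta^i_I=O\Big(L^3\Big(a+\frac1{aw^i}\Big)\sqrt N\Big),\qquad\sum_{I\in\mathcal I}\|\Delta_I\|_a=O\Big(L^9\big(\ell(\mathcal I)+\sqrt{PN}+R\sqrt N\big)\Big).$$

**Proof.** If $a>\sqrt N$, both claims are trivial, since $\Delta^i_I\le N$ and $\|\Delta_I\|_a\le|I|/a\le\sqrt{|I|}$.

Otherwise, condition on the earlier phases and on all refills of this phase. Each plan then determines a plan for the costs of the slots, so Theorem 10 applies to the slots with no more plans or revocations. Its first bound, with $|\mathcal I|\le2$, proves the first claim for arms with a permanent slot. For the other arms, $\Delta^i_I\le N<1/(aw^i)$.

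For the second claim, fix a block $J$ of length $2^k$, and suppose that the plan in force at its start covers it. Using the planned costs, let $\theta_j$ be the smallest number with $w\{i:c^i_J\le\theta_j\}\ge\rho_j$. Then $w\{i:c^i_J<\theta_j\}\le\rho_j$. The refills for $J$ are independent of the plan. So, except with probability $\mathrm e^{-L}$, some slot of type $(k,j)$ holds an arm with planned cost at most $\theta_j$. Assume this for all $J$ and $j$.

Let $J$ be a block throughout which one plan stays in force. Put $\kappa_0=0$ and $\kappa_j=(c^A_J-\theta_j)^+$, which is nondecreasing in $j$. By the definition of $\|\cdot\|_a$,
$$\|\Delta_J\|_a\le\int_0^N\min\big\{1/a,\ a\,w\{i:\Delta^i_J>r\}\big\}\,dr.$$
For $0\le j\le\lambda$ and $r\ge\kappa_j$, the integrand is at most $a\rho_j$. Also $a\rho_\lambda N\le1$. For each $j\ge1$, some slot $h$ of type $(k,j)$ has $(\Delta^h_J)^+\ge\kappa_j$. Consequently
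$$\|\Delta_J\|_a\le1+\sum_{j=1}^\lambda2a\rho_j\kappa_j\le1+L^3\max_hv^h(\Delta^h_J)^+.\tag{20}$$

Refine $\mathcal I$ at the changes of plan, and then into maximal blocks. By (5), the resulting partition has $\ell\le7(\ell(\mathcal I)+\sqrt{PN})$. Sum (20) over its blocks, and apply the second bound of Theorem 10. □

**Theorem 12.** *For every $a\ge1$, every adaptive adversary and every $T\ge2$, with probability at least $1-T^{-2}$, all arms $i$, all intervals $I\subseteq\{1,\dots,T\}$ and all partitions $\mathcal I$ of $\{1,\dots,T\}$ satisfy*
$$\Delta^i_I=O\Big(\Big(a+\frac1{aw^i}\Big)\sqrt T\log^3T\Big),$$
$$\sum_{I\in\mathcal I}\|\Delta_I\|_a=O\Big(\big(\ell(\mathcal I)+\sqrt{PT}+R\sqrt T\big)\log^9T\Big).$$

**Proof.** The initial rounds and the phases with $N<\sqrt T$ comprise $O(\sqrt T)$ rounds. Each contributes at most $1$ to either left side. Lemma 11 holds in all other phases, except with probability $2T^{-5}\le T^{-2}$. By (5), refining $\mathcal I$ at the phase boundaries adds $O(\sqrt T)$ to $\ell(\mathcal I)$. Now sum over the phases, using $\sum_{N\le T}\sqrt N=O(\sqrt T)$. □

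Theorem 1 is the case $a=1$. For $K$ equally weighted arms and $a=\sqrt K$, we have $\|\Delta_I\|_a=\max_i(\Delta^i_I)^+/\sqrt K$. This gives the switching bound mentioned in Section 1.3.

**Proof of Corollary 2.** In phase $N$, use $a=\max\{1,N^\varepsilon/L^9\}$. Taking $\phi^i=w^i\min\{a,1/(aw(G))\}$ on $G$ and zero elsewhere shows that
$$\Delta^G_I\le\Big(a+\frac1{aw(G)}\Big)\|\Delta_I\|_a.$$
Sum Lemma 11 over the phases as before. This bounds $\Delta^i_{1:T}$ and $\Delta^G_{1:T}/(\sqrt P+R)$ by
$$O\big(T^{\frac12+\varepsilon}+w^{-1}T^{\frac12-\varepsilon}\log^{18}T\big),$$
with $w=w^i$ and $w=w(G)$, respectively. Apply Young's inequality to the second term, with exponents $\gamma$ and $\gamma/(\gamma-1)$. The assumption on $\gamma$ says that $(\frac12-\varepsilon)\frac\gamma{\gamma-1}<\frac12+\varepsilon$, so the logarithm is absorbed. □

Growing costs, as in [16, Theorem 2], need no new argument. If $c^i_t\in[0,t^\beta]$ for a known $\beta$, divide the costs in phase $N$ by $(2N)^\beta$. The bounds of Theorem 12 are then multiplied by $O(T^\beta)$.

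## 4. Lower bounds

We now prove Theorem 3. The adversaries below are randomized, and averaging yields deterministic ones. We use the standard fact that the number of ones among $n$ fair bits has mean absolute deviation $\Omega(\sqrt n)$.

**Proof of (i).** In each round, give arm 1 a fair bit as its cost, arm 2 the complementary bit, and all other arms cost $1$. On an interval $I$, the learner's expected cost is at least $|I|/2$. The better of the first two arms has expected cost $|I|/2-\Omega(\sqrt{|I|})$. Both arms have constant weight, so summing over $\mathcal I$ proves the claim. □

**Proof of (ii).** Split time into $P$ batches, each of length at least $T/(2P)$. A *good string* is obtained by drawing fair bits and complementing all of them if the ones are in the majority. A *bad string* is the complement of a good one. An even mixture of these two laws is the uniform law.

Declare each arm good or bad by an independent fair coin. For every batch, give the arm an independent string of its own type. At the start of a batch, the adversary issues a plan for that batch. Arms played in earlier batches cost $\frac12$, and all other arms follow their strings.

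The learner sees bits from at most one string of each arm, and this string is determined before anything about the arm has been observed. So every observed cost is $\frac12$ or a fresh fair bit, and $\mathbf Ec^A_{1:T}=T/2$.

Let $G$ consist of the first $T$ arms that are never played. Their indices are at most $2T$. Given the learner's actions and observations, their types and strings have the original law. A good one among them has expected cost $T/2-\Omega(\sqrt{PT})$. Hence
$$\mathbf E\sum_iw^i(\Delta^i_{1:T})^+\ge w^{2T}\,\mathbf E\sum_{i\in G}\mathbb 1\{i\text{ good}\}\,\Delta^i_{1:T}=\Omega\big(w^{2T}\,T\sqrt{PT}\big).$$
Since the weight of arm $2T$ is $\Omega(1/(T\log^2T))$, the claim follows. □

**Proof of (iii).** Let $n=\lceil16D/R\rceil\ge32$, and divide the arms $2,\dots,Rn+1$ into $R$ groups of size $n$. In each group, choose a *hidden* arm uniformly and independently. The first plan gives cost $\frac12$ to arm 1, cost $0$ to the hidden arms, and cost $1$ to all others, forever. After a hidden arm is played for the first time, the adversary revokes its plan and raises the cost of this arm to $1$.

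Let $V$ be the number of hidden arms found, and let $M$ be the number of plays of arms other than 1. Then $\Delta^1_{1:T}=M/2-V$.

Fix a group, the learner's random numbers, and the hidden arms of the other groups. Suppose that the learner would try $j$ distinct arms of this group if it contained no hidden arm. The actual game agrees with that game until the hidden arm is played. So the arm is found with probability $j/n$, and the expected number of plays in the group is at least
$$\frac{1+\dots+j}n+\Big(1-\frac jn\Big)j\ge\frac j2.$$
Summing over the groups gives $\mathbf EV\le2\,\mathbf EM/n\le\mathbf EM/4$. The assumption on arm 1 now yields $\mathbf EM\le4D$, and hence $\mathbf EV\le8D/n\le R/2$.

Thus, on average, at least $R/2$ hidden arms are never found. Each of them has total cost zero, while the learner pays at least $(T-R)/2\ge T/4$. Their indices are at most $18D$, so each has weight $\Omega(1/(D\log^2T))$. Multiplying these three quantities proves the claim. □

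## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM Journal on Computing 32 (2002) 48–77.

[2] P. Auer, P. Gajane, R. Ortner, Adaptively tracking the best bandit arm with an unknown number of distribution changes, in: COLT, 2019.

[3] K. Chaudhuri, Y. Freund, D. Hsu, A parameter-free hedging algorithm, in: NIPS, 2009.

[4] A. Daniely, A. Gonen, S. Shalev-Shwartz, Strongly adaptive online learning, in: ICML, 2015.

[5] P. Gaillard, G. Stoltz, T. van Erven, A second-order bound with excess losses, in: COLT, 2014.

[6] A.G. Hawkes, Spectra of some self-exciting and mutually exciting point processes, Biometrika 58 (1971) 83–90.

[7] M. Herbster, M.K. Warmuth, Tracking the best expert, Machine Learning 32 (1998) 151–178.

[8] K. Ji, Q. Di, Q. Zhao, H. Zhao, Q. Gu, Bandits with multiple optimal arms: Minimax regret and non-adaptivity, arXiv:2609.38659, 2026.

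[9] R. Kleinberg, Anytime algorithms for multi-armed bandit problems, in: SODA, 2006, pp. 928–936.

[10] T. Kocák, G. Neu, M. Valko, R. Munos, Efficient learning by implicit exploration in bandit problems with side observations, in: NIPS, 2014.

[11] T. Lattimore, The Pareto regret frontier for bandits, in: NIPS, 2015.

[12] T.V. Marinov, J. Zimmert, The Pareto frontier of model selection for general contextual bandits, in: NeurIPS, 2021.

[13] X.F. Meng, T. Sarkar, M.A. Dahleh, Nonstochastic bandits with infinitely many experts, arXiv:2102.05164, 2021.

[14] G. Neu, Explore no more: Improved high-probability regret bounds for non-stochastic bandits, in: NIPS, 2015.

[15] S. Pasteris, C. Hicks, V. Mavroudis, M. Herbster, Online convex optimisation: The optimal switching regret for all segmentations simultaneously, arXiv:2405.20824, 2024.

[16] J. Poland, Nonstochastic bandits: Countable decision set, unbounded costs and reactive environments, Theoretical Computer Science 397 (2008) 77–93.

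[17] J. Qian, C.-Y. Wei, Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses, arXiv:2602.07418, 2026.

[18] J. Suk, S. Kpotufe, Tracking most significant arm switches in bandits, in: COLT, 2022.

[19] Y. Wang, J.-Y. Audibert, R. Munos, Algorithms for infinitely many-armed bandits, in: NIPS, 2008.

[20] M. Zhang, Toward optimal switching regret for multi-armed bandits with oblivious adversary, arXiv:2609.13547, 2026.

[21] Y. Zhu, R. Nowak, On regret with multiple best arms, in: NeurIPS, 2020.
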